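# The memory of an ω-regular language over finite Eve-only arenas is not computable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Colcombet and Idir characterised the Eve-positional ω-regular languages by three local preference properties. Their argument takes place in finite arenas where Eve controls every vertex. We study how far it extends when Eve has $k$ memory states.

For every fixed $k\ge4$, it is undecidable whether an ω-regular language has memory at most $k$ over finite Eve-only arenas. This holds with or without silent edges, although with silent edges the two-player problem is known to be in NP. If one strategy must win from the whole winning region, we obtain undecidability for every $k\ge15$, without silent edges.

Finally, for a given initial vertex and without silent edges, we find where local characterisations stop. Finitely many local properties characterise memory at most $k$ over finite Eve-only arenas exactly when $k\le2$, and over all arenas exactly when $k=1$.

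## 1 Introduction

### Context

In a game on a graph, Eve and Adam build an infinite path, and Eve wins if its label belongs to a language $L$. When the game models a synthesis problem, her strategy is a controller, which should store as little as possible. The memory of $L$ over a class of arenas is the number of states per vertex that she needs, in the worst case, to win whenever she can.

**Local preference properties.** Colcombet and Idir [3] proved that an ω-regular language $L\subseteq C^\omega$ has memory 1 over all arenas if and only if, for all $u,u'\in C^*$, $v,v'\in C^+$ and $w,w'\in C^\omega$:

- $uw,u'w'\in L$ implies $uw'\in L$ or $u'w\in L$;
- $uvw\in L$ implies $uv^\omega\in L$ or $uw\in L$;
- $u(vv')^\omega\in L$ implies $uv^\omega\in L$ or $uv'^\omega\in L$.

**Eve-only arenas.** Their proof uses these properties to merge two states over the same vertex of a finite Eve-only arena. The 1-to-2-player lift of Casares and Ohlmann [4] then handles the other arenas. The lift fails for larger memory [5]. The first half of the argument, however, looks as if it should survive: among $k+1$ states over a vertex, a longer list of properties should let us remove one.

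### Contribution

We show that for $k\geq4$ no effective criterion exists at all.

**Theorem 1.** *Fix $k\ge4$. Given an automaton for an ω-regular language $L$ over a finite alphabet, it is undecidable whether $L$ has memory at most $k$ over finite Eve-only arenas. This remains true if arenas may have silent edges, whether or not the memory may be updated along them.*

Hence the size of the smallest such arena in which $k$ states do not suffice has no computable bound. For $k=1$, the arenas of [3] have a single vertex at which Eve has a choice.

In Theorem 1, the strategy may depend on the initial vertex. The uniform notion used in [3] leads to the same conclusion for larger $k$.

**Theorem 2.** *Fix $k\ge15$. It is undecidable whether a given ω-regular language has uniform memory at most $k$ over finite Eve-only arenas without silent edges.*

Call a class of languages *locally characterised* if it is defined by finitely many universal statements about words, like the three above (see Section 2.1). We determine the exact thresholds.

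**Theorem 3.** *Let $k\geq1$, and consider arenas without silent edges.*

1. *The ω-regular languages with memory at most $k$ over finite Eve-only arenas are locally characterised if and only if $k\le2$.*
2. *The ω-regular languages with memory at most $k$ over all arenas are locally characterised if and only if $k=1$.*

The two cases $k=1$ are due to [9] and [3] respectively. We leave decidability over finite Eve-only arenas open for memory 3, and for uniform memory between 2 and 14.

The proofs of Theorems 1 and 2 rely on two classical results.

**Theorem 4** (Gurevich and Koryakov [8]). *It is undecidable whether a finite set of Wang tiles admits a periodic tiling of the plane.*

**Theorem 5** (Brooks [2]). *Let $\Delta\ge3$. A finite graph with maximum degree at most $\Delta$ and no clique of size $\Delta+1$ has a proper colouring with $\Delta$ colours.*

### Related works

**Positionality.** Newman and Plummer [9] independently obtained a characterisation close to that of [3]. Their Proposition 6 characterises memory 1 over finite Eve-only arenas, for a given initial vertex, by two local properties. Our positive result for $k=2$ follows the cut-and-paste method of these two papers, with an extra argument because a cut may now duplicate states.

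**Memory.** Casares and Ohlmann [5] consider two-player arenas with silent edges along which the memory cannot change. They show that memory at most $k$ is in NP for deterministic parity automata, and that arenas of triply exponential size suffice to test it. By Theorem 1, both decidability and the existence of a computable size bound are lost in this same model when Adam is removed. Bouyer, Fijalkow, Randour and Vandenhove [1] characterise when a *given* chromatic memory structure suffices for a regular reachability or safety objective. Here the memory may depend on the arena. We know of no earlier decidability or undecidability result for Eve-only memory $k\geq2$ of general ω-regular languages in this model.

**Borrowed ideas.** Figueira and Romero [7] proved that containment of conjunctive regular path queries is undecidable under an injective semantics. As in their work, we force vertices to coincide by forbidding paths without repetitions. The strategy in Lemma 14, which plays as if from the worst winning state of a chain, adapts an idea of Colcombet, Fijalkow and Horn [6].

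### Structure of the paper

Section 2 fixes the notation. Section 3 proves Theorems 1 and 2, and Section 4 proves Theorem 3.

## 2 General definitions

### 2.1 Words and languages

Alphabets are finite. In a *typed* alphabet, each letter has a source type and a target type. A *clash* is a word $ab$ in which the target of $a$ differs from the source of $b$.

A *local property* is a universally quantified Boolean combination of statements $t\in L$. Each term $t$ denotes an infinite word. It is built from variables ranging over $C^*$, $C^+$ or $C^\omega$, using concatenation and ω-powers of non-empty words. A class of ω-regular languages is *locally characterised* if one finite list of local properties defines it among the ω-regular languages, over every alphabet.

We use two standard facts about an ω-regular language $L$ (see [10]).

- For each $w\in C^\omega$, there is an ultimately periodic $w'$ such that $uw\in L\Leftrightarrow uw'\in L$ for all $u\in C^*$.
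- One can decide whether $L$ satisfies a given local property, by evaluating it in a finite Wilke algebra recognising $L$.

### 2.2 Graphs and tilings

Graphs are directed, with edges labelled by letters. A path is *simple* if it repeats no vertex. A vertex is *branching* if it has at least two outgoing edges.

A *Wang tile set* is a finite set $T$ with two relations, specifying which tiles may be placed to the east and to the north of which. A *periodic tiling* is a map $(\mathbb Z/n)^2\to T$, for some $n\geq1$, that respects both.

### 2.3 Games and strategies

An *arena* is a sinkless graph whose vertices are shared between Eve and Adam. It is *Eve-only* if Eve owns them all. As in [3], a *strategy* is a graph of *states* with a label-preserving morphism to the arena. A state over a vertex of Eve has exactly one outgoing edge. A state over a vertex of Adam has an edge above each of his moves. A state is *winning* if all infinite paths from it have their label in $L$.

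The *load* of a vertex is the number of states over it, and the *memory* of the strategy is the maximum load. The language $L$ has *memory at most $k$* over a class of arenas if, whenever Eve wins from a vertex $v$, some strategy of memory at most $k$ has a winning state over $v$. It has *uniform* memory at most $k$ if, in each arena, one such strategy serves all the winning vertices.

In an Eve-only arena, the part of a finite strategy reachable from one state is a *lasso*: a path leading to a cycle. If the arena is finite and $L$ is ω-regular, Eve has a winning lasso whenever she wins. Each state determines a single play, which gives the following bound.

**Remark 6.** In an Eve-only arena, if a play has $r$ distinct suffixes starting at a vertex $x$, then $x$ has load at least $r$ in every strategy producing this play.

**Silent edges.** These are edges without a letter. A play is then winning if it contains infinitely many letters and they form a word of $L$. A *$k$-coloured strategy* has its states in $V\times\{1,\dots,k\}$, where $V$ is the set of vertices, and keeps the second component along silent edges. This is the model of [5], and such a strategy has memory at most $k$. Silent edges are absent unless we say otherwise.

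## 3 Undecidability over Eve-only arenas

We start with a one-dimensional version of the construction, which will serve again in Section 4.

**Example 7.** Let $n\ge2$. The types are the elements of $\mathbb Z/n$. There is a letter $e_i$ from $i$ to $i$ and a letter $a_i$ from $i$ to $i+1$. The language $L_n$ consists of

- the words containing a clash, and
- the words that contain a factor $e_ia_ia_{i+1}$ and end with $(e_0a_0\cdots e_{n-1}a_{n-1})^\omega$.

Take the Eve-only arena with vertices $\mathbb Z/n$ and one edge for each letter. Eve wins, and no play has a clash. A winning play is at $i$ just before and just after the letter $e_i$ of the required factor. The two corresponding suffixes differ, because the last pair of consecutive $a$-letters lies at different distances in them. The periodic part provides two more suffixes at $i$, containing no such pair. So Eve needs memory 4.

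This lower bound uses that $e_i$ returns to the vertex it leaves. We now build a language for which Eve needs more than $k$ states only if the squares of a grid close up in the same way.

### 3.1 The language

Fix $k\ge4$ and a Wang tile set $T$, and put $m=k-3$. The *moves* are the four unit vectors $\mathsf E,\mathsf W,\mathsf N,\mathsf S$. A point of $\mathbb Z^2$ or $(\mathbb Z/2)^2$ is even or odd according to the sum of its coordinates. Even points have outgoing moves $\mathsf E,\mathsf W$ and incoming moves $\mathsf N,\mathsf S$. For odd points it is the reverse. In this orientation of the grid, known as the L-lattice, each unit square is a directed cycle.

A *type* is a triple $(p,t,\pi)$ consisting of a *position* $p\in(\mathbb Z/2)^2$, a tile $t\in T$, and a bijection $\pi$ from the incoming to the outgoing moves of $p$. Its parity is that of $p$. Each letter has a *kind*, and the letters are as follows.

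- For each outgoing move $d$ of $p$, there is a letter of kind $d$ from $(p,t,\pi)$ to $(p+d,t',\pi')$, whenever $t'$ may be placed next to $t$ in direction $d$.
- For each $i\in\{1,\dots,m\}$, there is a *loop letter* of kind $i$ from each type to itself.

Thus each type has $m+2=k-1$ incoming kinds and as many outgoing kinds. We define a bijection *next* from the former to the latter by inserting the loops into $\pi$:
$$\text{even types: }\ \pi^{-1}(\mathsf E)\mapsto1\mapsto\cdots\mapsto m\mapsto\mathsf E,$$
$$\text{odd types: }\ \mathsf W\mapsto1\mapsto\cdots\mapsto m\mapsto\pi(\mathsf W).$$
The remaining incoming move $d$ is sent to $\pi(d)$.

A word $ab$ that is not a clash is *smooth* if, at the target type of $a$, next sends the kind of $a$ to the kind of $b$. Otherwise it is a *switch*. A *square* is a clash-free word of four letters whose kinds are moves $d,d',-d,-d'$.

The language $L_T$ consists of the words containing a clash, together with the words that have finitely many switches and contain a factor of one of the forms

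1. $e\,y\,ab$, where $e$ is a loop letter, $y$ is any finite word and $ab$ is a switch;
2. $q\,ab$, where $q$ is a square and $ab$ is a switch.

It is ω-regular, and an automaton for it is computable from $T$.

### 3.2 From a tiling to an arena

**Lemma 8.** *If $T$ has a periodic tiling, there is a finite Eve-only arena without silent edges in which Eve wins for $L_T$, but not with memory $k$.*

*Proof.* Take a tiling of $(\mathbb Z/n)^2$ with $n\ge4$ even, and orient this torus as above. It is connected and all in-degrees and out-degrees are 2, so it has an Euler circuit. At each vertex, the circuit matches incoming moves with outgoing moves. Together with the position and the tile, this gives the vertex a type. Label the edges accordingly, and add the $m$ loop letters as self-loops.

No path has a clash. A switch-free infinite path follows the Euler circuit with the loops inserted, so it leaves every vertex by each of its $k-1$ edges. Eve wins by taking a loop, making a switch, and then continuing smoothly.

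Any winning play contains a factor of form 1 or 2. Its initial part $e$ or $q$ starts and ends at the same vertex $x$. The suffixes at these two visits both contain the last switch, at different distances, so they differ. After the last switch, the play has $k-1$ switch-free suffixes at $x$, with different first letters. By Remark 6, $x$ has load at least $k+1$. ∎

### 3.3 From an arena to a tiling

**Lemma 9.** *Suppose that $T$ has no periodic tiling. In every finite Eve-only arena, possibly with silent edges, if Eve wins from $v_0$ for $L_T$, then she wins from $v_0$ with a $k$-coloured strategy.*

*Proof.* Delete the vertices that are unreachable from $v_0$, and those from which no play has infinitely many letters. In each step below, we either construct the strategy or learn more about the arena. Colours will change only on edges carrying a letter.

*Step 1: clashes.* Suppose some path reads a clash $ab$. Eve follows a simple path to the $a$-edge in colour 1, and a simple silent path from there to the $b$-edge in colour 2. In colour 3, she then follows a lasso that repeats no vertex and has a letter on its cycle. So we may assume that no path reads a clash.

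*Step 2: a shortest smooth cycle.* Fix a winning play. A *smooth cycle* is a closed path with at least one letter, in which all cyclically consecutive letters form smooth pairs. The play ends up in one strongly connected component, and repeats a lettered edge after its last switch. Hence this component contains a smooth cycle. Let $Z$ be one with the fewest letters in that component.

The *links* of $Z$ are the silent paths between its consecutive lettered edges, and we may take them to be simple. Without silent edges, a link is just one visit to a vertex. The type of a link is the target of the letter entering it, and its kind is that of the letter leaving it.

Suppose a possibly empty silent path leads from a vertex of a link $P$ to a vertex of another link $P'$. Then $P$ and $P'$ have the same type, since there is no clash. They have different kinds, since otherwise this path would shortcut $Z$ to a smooth cycle with fewer letters.

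Let $H$ be the undirected graph on the links in which two links are adjacent when they share a vertex. Any two neighbours of a link are joined, in one direction, by a silent path along that link. Therefore *a link and its neighbours have the same type and pairwise different kinds.*

It follows that $H$ has degree at most $k-2$, and that the kinds give a proper colouring with $k-1$ colours. Any proper colouring of $H$ turns $Z$ into a coloured strategy. A *cluster* is a set of $m+2=k-1$ pairwise adjacent links. It is a connected component of $H$. It is entered by exactly one edge of $Z$ of each incoming kind, and left by exactly one of each outgoing kind.

We will use the following *exit*. Let $P$ be a non-isolated link, entered by the edge $a$. Let $x$ be the first vertex of $P$ lying on another link $P'$. After taking $a$, Eve can follow $P$ up to $x$ in the colour of $P'$, and from there follow $P'$ and the rest of $Z$. No conflict arises, since the vertices before $x$ lie only on $P$, whose colour is different. As $P$ and $P'$ have different kinds, $a$ and the next letter form a switch.

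*Step 3: $H$ has an edge.* Otherwise $Z$ is a simple cycle. Take a factor of form 1 or 2 in the fixed play, and use four colours.

- Colour 1 follows a simple path to the first edge of the factor.
- In form 1, colour 2 follows a simple path from the $e$-edge to the $a$-edge. In form 2, it follows simple silent paths between the five edges of $qa$. These four paths are disjoint, because their types have different positions.
- Colour 3 follows a simple silent path from the $a$-edge to the $b$-edge.
- Colour 4 follows a shortest path to $Z$, and then $Z$.

This strategy wins. So we may assume that $H$ has an edge.

*Step 4: every link entered by a loop letter lies in a cluster.* Suppose that $P_1$ is entered by a loop edge $e$ and lies in no cluster. Let $P_2,\dots,P_r$ be the next links along $Z$, up to and including the first non-isolated one. We have $P_r\ne P_1$, since at least two links are non-isolated.

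Add to $H$ a copy of each of $P_1,\dots,P_{r-1}$, adjacent to the original and to its neighbours. Only $P_1$ among them can have neighbours in $H$, so the new graph has degree at most $k-1$. A clique of size $k$ would consist of the copy of $P_1$ and a cluster containing $P_1$, so there is none. By Theorem 5, the new graph has a proper colouring with $k-1$ colours.

Eve follows a simple path to $e$ in colour $k$, and takes $e$. She goes through the copies of $P_1,\dots,P_{r-1}$, and exits at $P_r$, which was not copied. The play contains a factor of form 1 and is winning. So we may assume that no such $P_1$ exists.

*Step 5: every link lies in a cluster.* Let $c_0$ and $c_1$ be the numbers of clusters of even and odd type. By Step 4, for each loop kind, $Z$ has $c_0$ edges of that kind at even types and $c_1$ at odd types.

The $\mathsf E$-edges of $Z$ are those that follow an edge of kind $m$ at an even type, so there are $c_0$ of them. The $\mathsf W$-edges are those that precede an edge of kind 1 at an odd type, so there are $c_1$ of them. Each odd cluster is entered by an $\mathsf E$-edge, whence $c_1\le c_0$. Each even cluster is left by a $\mathsf W$-edge, whence $c_0\le c_1$.

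Write $c=c_0=c_1$. Count the even links by the edges leaving them, and the odd links by the edges entering them. In both cases there are $(m+2)c$ links, which is exactly the number lying in clusters.

*Step 6: every square closes.* Each move now induces a bijection from the clusters that it can leave to the clusters that it can enter. Suppose that following $d,d',-d,-d'$ from some cluster does not lead back to it. These four moves permute the clusters with that position, and the three intermediate positions are distinct from it and from each other. Repeating the moves therefore gives a cycle of at least eight distinct clusters.

The links of a cluster intersect pairwise. So inside a cluster, each entering edge is joined to each leaving edge by a simple silent path. Since clusters are vertex-disjoint, we obtain a simple cycle $\Gamma$ in the arena.

In colour $k$, Eve takes a shortest path to $\Gamma$ and follows $\Gamma$ until she is about to take her fifth lettered edge on it. This whole path is simple. She takes that edge and exits, with $Z$ coloured by kinds. Her first four letters on $\Gamma$ form a square, wherever she entered it. The play thus contains a factor of form 2 and is winning. So we may assume that all squares close.

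*Step 7: a tiling.* Define two permutations $\rho$ and $\upsilon$ of the clusters by
$$\rho=\mathsf E,\quad\upsilon=\mathsf S^{-1}\ \text{ on even clusters},\qquad\rho=\mathsf W^{-1},\quad\upsilon=\mathsf N\ \text{ on odd clusters}.$$
By the definition of the letters, the tile of $\rho(K)$ may be placed east of the tile of $K$, and the tile of $\upsilon(K)$ north of it.

For even $K$, the equation $\upsilon\rho(K)=\rho\upsilon(K)$ says that $\mathsf E,\mathsf N,\mathsf W,\mathsf S$ closes at $K$. For odd $K$, it says that $\mathsf N,\mathsf E,\mathsf S,\mathsf W$ closes. Hence $\rho$ and $\upsilon$ commute. Both have finite order, so for any cluster $K$, sending $(i,j)$ to the tile of $\rho^i\upsilon^j(K)$ gives a periodic tiling. This contradicts the hypothesis, so one of the earlier steps produced the strategy. ∎

*Proof of Theorem 1.* By Lemmas 8 and 9, in each of the models considered, $L_T$ has memory at most $k$ if and only if $T$ has no periodic tiling. Apply Theorem 4. ∎

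### 3.4 Uniform memory

To win from all vertices at once, we reserve one more state per vertex for reaching the place where the required factor starts.

*Proof of Theorem 2.* Let $k\ge15$. Repeat the construction with $m=k-4$, replacing the two forms by $ee'y\,ab$ and $eq\,ab$, where $e$ and $e'$ are loop letters.

If $T$ has a periodic tiling, take the arena of Lemma 8. Eve wins there. Every winning play has, at some vertex, three distinct suffixes containing a switch and $m+2=k-2$ switch-free ones. So memory $k$ does not suffice.

Suppose that $T$ has no periodic tiling, and consider a finite Eve-only arena. Let $V_0$ be the set of vertices from which a clash can be read. Outside $V_0$, choose a shortest smooth cycle in each strongly connected component that has one. Let $V_1$ consist of the vertices outside $V_0$ that can reach a chosen cycle which is not simple. Let $V_2$ be the remaining vertices. The set $V_2$ is closed under successors.

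*The set $V_1$.* Let $Z$ be a non-simple chosen cycle. As in Step 2, it visits each vertex at most $k-2$ times, and the clusters correspond to the vertices visited exactly $k-2$ times. We claim that there is a winning lasso on the vertices of $Z$ whose loads are at most $k-1$ if its initial state is not counted.

Let $ee'$ be consecutive loop edges of $Z$. Consider the lasso that reads $ee'$, follows $Z$ for at least one step until it reaches a vertex that $Z$ visits more than once, and there joins $Z$ by a switch. It adds one state over each endpoint of $e'$. Its other new non-initial states lie over distinct vertices visited once by $Z$. This proves the claim, unless $e'$ is a self-loop at a cluster.

We may thus assume that every edge of $Z$ of kind 2 is a self-loop at a cluster. At each parity, all loop kinds occur equally often in $Z$. So the count of Step 5 applies, and every vertex of $Z$ is a cluster. By Step 7, some square from a vertex $x$ does not return to $x$. Eve takes the self-loop at $x$, reads this square and one more edge of $Z$, and joins $Z$ by a switch. The five new non-initial states lie over distinct vertices, which proves the claim.

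These lassos lie in different components. One further state over each vertex of $V_1$ leads along a shortest path to one of their initial states, the initial state itself playing this role at its own vertex. Thus Eve wins from all of $V_1$ with memory $k$.

*The set $V_2$.* Here the chosen cycles are simple and disjoint, and every winning play ends up in the component of one of them. Split a play into the tasks below. Over each vertex, a task gets the indicated number of states. Each state follows a shortest way to complete its task such that the later tasks remain feasible.

| Task | States |
|---|---|
| Read the first letter of the required factor | 1 |
| Read a second loop letter, or the first move of a square | 1 |
| Continue a square after one, two or three moves | $2+4+2$ |
| Read $a$, directly after a square | 1 |
| Read $ya$, after two loop letters | 1 |
| Read $b$ so that $ab$ is a switch | 2 |
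| Reach a chosen cycle and follow it | 1 |

The third row counts the possible constraints on the remaining moves. For the sixth row, keep two feasible edges of different kinds, or one edge if only one kind is feasible. The total is $15\le k$. We keep only the states reachable from those of the first row.

*The set $V_0$.* One state per vertex leads Eve through the first edge of a clash. It remains to provide the second edge. Give a state to each vertex that has none. To each vertex whose outgoing letters have several source types, add two states playing letters with different source types. These new states have arbitrary successors. A vertex of the latter sort has no predecessor outside $V_0$, so its load becomes at most 3. Eve can now always complete the clash.

Hence the language has uniform memory at most $k$ exactly when $T$ has no periodic tiling. ∎

## 4 Local characterisations

We now prove Theorem 3. Local properties are decidable, so Theorem 1 settles its first item for $k\ge4$. It remains to treat $k=2$ and $k=3$ over Eve-only arenas, and $k\ge2$ over all arenas.

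### 4.1 Memory two over Eve-only arenas

**Proposition 10.** *An ω-regular language $L$ has memory at most 2 over finite Eve-only arenas if and only if, for all $u\in C^*$, $v_1,v_2,v_3\in C^+$ and $w\in C^\omega$:*

1. *if $uv_1v_2w\in L$, then $L$ contains one of $uw$, $uv_iw$, $uv_iv_j^\omega$, $u(v_iv_j)^\omega$, with $i,j\in\{1,2\}$;*
2. *if $L$ contains $uv_1v_2v_3^\omega$, $uv_1(v_2v_3)^\omega$ or $u(v_1v_2v_3)^\omega$, then it contains one of $uv_iv_j^\omega$, $u(v_iv_j)^\omega$, with $i,j\in\{1,2,3\}$.*

*Proof.* For necessity, we may take $w$ ultimately periodic. Consider the arena in which a path $u$ leads to a vertex carrying cycles $v_i$ and, for the first property, an outgoing lasso $w$. The conclusions list the plays that use at most two states over this vertex.

For sufficiency, we first describe the *reduction* of a winning lasso at a vertex $x$ of load at least 3. Cut the lasso at its states over $x$. This gives an initial path and one *piece* for each such state. A piece runs to the next state over $x$, or is a final lasso avoiding $x$.

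Apply the appropriate property to three cut points, one of which begins the period if the period contains cut points. This yields a winning play described by fewer pieces, each used once in the description. Repeating, we keep only the initial path and at most two pieces. Glue disjoint copies of these paths at no more than two states over $x$.

Every state not over $x$ lies on exactly one path of the decomposition, with one exception. If the cycle meets $x$, its states from its entry point up to, but excluding, its first state over $x$ lie on two paths. Call this segment the *overlap*. If both paths are kept and lead to the same state, we identify their copies of the overlap. So a reduction duplicates only the overlap, and only when its two copies lead to different states over $x$.

Now suppose Eve wins from $v_0$. Delete edges for as long as she still wins, so that every winning lasso uses every remaining edge. A reduction at a branching vertex must then keep two pieces with different first edges.

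Call a vertex *heavy* if it is branching and has load at least 3. Choose a winning lasso $S$ with the fewest heavy vertices, and suppose that $x$ is one of them. Let $S'$ be a reduction of $S$ at $x$. Since $x$ is no longer heavy, some new heavy vertex appears. Hence the overlap $\sigma$ is duplicated, and its copies lead to the two states $s_0,s_1$ over $x$.

Let $z$ be the first vertex along $\sigma$ that is heavy in $S'$, and let $S''$ be a reduction of $S'$ at $z$. Call the two copies of a state of $\sigma$ *twins*. The pieces starting at twins over $z$ have the same first edge, so at most one of them is kept. We draw two consequences.

*The second reduction duplicates nothing.* Consider the twins at the last visit of $\sigma$ to $z$. Their pieces contain $s_0$ and $s_1$ respectively. Both $s_0$ and $s_1$ survive in $S''$, since both edges leaving $x$ must be used. So a discarded piece shares a state with a kept path. It is therefore one of the two paths containing the overlap of the second reduction.

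*After the first visit of $\sigma$ to $z$, at most one of any two twins not over $z$ survives.* The cycle of $S'$ is entered at $s_0$ or $s_1$, so such twins lie outside the overlap of the second reduction. They lie only on the pieces starting at the preceding twins over $z$, and these are not both kept.

Thus $x$, $z$ and the vertices of $\sigma$ before $z$ are not heavy in $S''$. Every other vertex has load in $S''$ at most its load in $S$. This contradicts the choice of $S$.

So $S$ has no heavy vertex. Identify the states of $S$ that generate the same play. A non-branching vertex then has load at most that of its successor, and has load 1 if it leads to no branching vertex. All loads are therefore at most 2. ∎

### 4.2 Two obstructions

A map $h:D\to C^+$ extends to infinite words, and $h^{-1}(L)$ is ω-regular whenever $L$ is.

**Lemma 11.** *For every locally characterised class there is a number $N$ with the following property. If an ω-regular $L$ is outside the class, then so is $h^{-1}(L)$ for some $h:D\to C^+$ with $|D|\le N$.*

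*Proof.* Take a tuple of words on which $L$ violates one of the properties. Replace each infinite word by an equivalent word $uv^\omega$. Introduce one letter of $D$ for each non-empty finite word now involved. Then $h^{-1}(L)$ violates the same property, and $|D|$ is at most twice the number of its variables. ∎

For memory 3, we use the language $L_n$ of Example 7, which needs memory 4.

**Lemma 12.** *If $|D|<n$, then $h^{-1}(L_n)$ has memory at most 3 over finite Eve-only arenas, for every $h:D\to C^+$.*

*Proof.* Take an arena won by Eve from $v_0$, and replace each $d$-edge by a fresh path labelled $h(d)$. It suffices to win the new game with memory 3. If a clash is reachable, argue as in Step 1 of Lemma 9.

Otherwise, every vertex on a reachable cycle has a type. Every edge leaving a branching vertex carries the first letter of some $h(d)$. Since $|D|<n$, some type $j$ has no branching vertex on a reachable cycle.

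Take a reachable path labelled $e_ia_ia_{i+1}$ from whose end one can reach a cycle labelled by a power of $e_0a_0\cdots e_{n-1}a_{n-1}$. Let $Z$ be a shortest such cycle. It never leaves a vertex twice by the same letter, so it visits each vertex at most twice.

If $Z$ is simple, Eve uses one state per vertex to reach the factor, one state over each of its two inner vertices, and one state per vertex to reach $Z$ and follow it. The two inner vertices have different types, so this has memory 3.

Otherwise, call a vertex *double* if $Z$ visits it twice. A double vertex $z$ is entered in $Z$ by an $a$-edge from a vertex $y$ of the preceding type. Double vertices are branching, so none has type $j$. Hence we can choose $z$ so that $y$ is not double.

Eve follows a simple path to the $e$-edge of $Z$ entering $y$, and takes it to a new state over $y$. She then takes the $a$-edge to the state of $Z$ over $z$ that plays an $a$-letter. This wins. The load of $y$ is at most $1+1+1$, and every other load is at most $1+2$. ∎

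For two-player arenas, fix $k,n\ge2$. We define a deterministic automaton with ordered states
$$\bot<\iota<(0,0)<\dots<(0,k)<(1,0)<\dots<(n-1,k)<\top .$$
The state $\iota$ is initial, and $\bot,\top$ are absorbing. In $(i,\ell)$, we call $i$ the *index* and $\ell$ the *level*. The letters are $s_i,a_i,b_i,t_i$ for $0\le i<n$, and indices are incremented modulo $n$.

The letter $s_i$ sends $\iota$ to $(i,0)$ and every pair to $\top$. The letters $a_i,b_i,t_i$ send $\iota$ and all pairs of index below $i$ to $\bot$, and all pairs of index above $i$ to $\top$. On $(i,\ell)$ they act as follows.

- $a_i$ increments the index, and increments the level if $\ell<2$.
- $b_i$ increments the level if $2\le\ell<k$, and otherwise does nothing.
- $t_i$ leads to $\top$ if $\ell=k$, and to $\bot$ otherwise.

Every letter acts monotonically. Let $M_{k,n}$ be the language of words whose run reaches $\top$.

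**Lemma 13.** *$M_{k,n}$ does not have memory at most $k$ over finite two-player arenas.*

*Proof.* Adam first chooses an edge $s_i$, leading to a vertex $v_i$ of Eve. There she can take a self-loop $b_i$, leave for good by $t_i$, or play $a_i$. After $a_i$, Adam either *advances* to $v_{i+1}$ by $b_{i+1}$, or *returns* to $v_i$ by a path $a_{i+1}\cdots a_{i-1}$ of length $n-1$. Eve wins exactly when she leaves at level $k$, and she can ensure this.

Suppose she has a winning strategy of memory $k$. Let Adam choose $s_i$ and always return. The states met over $v_i$ are distinct, since otherwise he could loop forever. One plays $a_i$, at least $k-2$ later ones play $b_i$, and one plays $t_i$. These are therefore all the states over $v_i$. So the first one, $p_i$, is the only one that plays $a_i$.

Now let Adam choose $s_i$ and advance. The play reaches $v_{i+1}$ at level 1, so Eve must play $a_{i+1}$ after finitely many self-loops. Hence the strategy has a path from $p_i$ to $p_{i+1}$ without a $t$-letter, for every $i$. Concatenating these paths gives a losing play. ∎

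**Lemma 14.** *If $|D|<n$, then $h^{-1}(M_{k,n})$ has memory at most $k$ over all arenas, for every $h:D\to C^+$.*

*Proof.* Partition the states other than $\bot,\top$ into $k$ classes. One class contains $\iota$ and the levels 0 and 1, and each level $\ell\ge2$ forms its own class. Fix a uniform positional winning strategy in the reachability game on the product of the arena with the automaton.

Eve remembers a class. At a vertex $v$, her *virtual state* is the least state $q$ of that class such that $(v,q)$ is winning, and she plays as from $(v,q)$. After an edge labelled $d$, she remembers the class of $q\cdot h(d)$. If $q\cdot h(d)=\top$, she plays arbitrarily from then on. The new virtual state is at most $q\cdot h(d)$, and we call it a *drop* if it is smaller. By monotonicity, the true state is always at least the virtual one.

Suppose that a play from a winning vertex is lost. Then $q\cdot h(d)$ is never $\top$, and it is never $\bot$ because the fixed strategy is winning. There are infinitely many drops, since otherwise the virtual run would eventually follow the fixed strategy and reach $\top$.

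No drop lowers the index or leads to $\iota$. Indeed, the next letter keeps the virtual state away from $\bot$ and $\top$, so it would then send the true state to $\top$. Thus every drop goes from some $(i,1)$ to $(i,0)$. Since the level never comes back below 2, the virtual run never reaches level 2.

It follows that each block $h(d)$ read in the play contains at most one $a$-letter. Infinitely many $a$-letters are read, because the level must rise between drops, and they occur in cyclic order. So $n$ different blocks are needed, contradicting $|D|<n$. ∎

*Proof of Theorem 3.* For the first item, $k=1$ is [9, Proposition 6] and $k=2$ is Proposition 10. For $k=3$, Example 7 and Lemma 12 with $n>N$ contradict the conclusion of Lemma 11. The case $k\ge4$ follows from Theorem 1.

For the second item, $k=1$ is the theorem of [3]. For $k\ge2$, Lemmas 13 and 14 with $n>N$ again contradict the conclusion of Lemma 11. ∎
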